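# DERIVATIVE-FREE TRAINING THROUGH BLACK BOXES FORCES FENCHEL-YOUNG STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers and denoisers placed inside a network can often be evaluated but not differentiated. When such a module is the gradient of a potential, as Fenchel-Young layers are, a second evaluation can replace its adjoint. We ask which other black boxes allow this. Consider any convex class of maps of $\mathbb R^d$ that contains the linearizations of its members. We prove that either training through the class takes $\Omega(d)$ evaluations, or there is one matrix $M$ such that any two members that agree outside a bounded set differ by a map $M\nabla\Psi$. When two distinct such members exist, the cost of an adjoint is polynomially equivalent to an explicit defect from gradient structure. Conversely, we train through any chain of Lipschitz gradient maps, possibly nonsmooth and evaluated inexactly, with two calls per module and step, at the optimal rate of stochastic first-order optimization.

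## 1 INTRODUCTION

Backpropagation asks each layer $T$ for the product $\nabla T(z)^\top v$. A numerical solver, a third-party denoiser or a physical device usually returns only $T(z)$. Finite differences recover the product from $d+1$ calls, which is out of reach when $z\in\mathbb R^d$ is an image or a discretized field.

Lifted training indicates that structure can remove this cost. The LIFTY algorithm (Anonymous, 2026) writes each activation as the gradient of a convex potential and relaxes the forward pass by Fenchel-Young gaps. Its backward sweep evaluates the activations without differentiating them. Its guarantees concern coordinatewise activations and assume a descent condition on the iterates, and its authors leave open the extension to solvers and denoisers without accessible derivatives.

We therefore ask what must be known about a black box in order to train through it at a cost independent of $d$. Candidates include monotonicity, causality and conservation laws. We treat all convex structural assumptions at once, and find that gradient structure is the only one that permits both local changes of the module and cheap adjoints.

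Table 1: Training without derivatives of the modules. Here $p$ is the number of parameters.

| Work | Modules | Guarantee | Necessity of the structure |
|---|---|---|---|
| Domke (2010) | smooth minimizers | exact as the perturbation vanishes | ✗ |
| LIFTY | monotone activations | stationarity, given a descent condition | ✗ |
| Kornowski & Shamir (2024) | all Lipschitz maps | $O(p\,\delta^{-1}\varepsilon^{-3})$ calls | ✗ |
| This paper | Lipschitz gradient maps | $O(\delta^{-1}\varepsilon^{-3})$ calls | ✓ |

There are two contributions.

- **Gradient structure is necessary.** If a convex class can be trained through with fewer than $(d-3)/18$ calls, all its local modifications are gradients up to one fixed matrix (Theorem 1). No invariance or variational origin is assumed. For classes with a nonzero local modification, we determine the cost of an adjoint up to a polynomial (Theorem 2).
- **Gradient structure is sufficient.** A noisy version of the LIFTY sweep finds Goldstein stationary points of the original objective with a dimension-free number of calls (Theorem 3). For asymmetric modules it has an error floor, which no method with $o(d)$ calls improves by more than a constant factor (Proposition 3).

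Proofs are in Appendix C.

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\nabla T$ for the Jacobian, and $\mathrm{Sym}$ for the symmetric $d\times d$ matrices. Throughout, $d\ge4$. For Lipschitz $f$, the Goldstein subdifferential $\partial_\delta f(\theta)$ is the convex hull of the Clarke subdifferentials at points within distance $\delta$ of $\theta$.

## 2 RELATED WORK ON DERIVATIVE-FREE ADJOINTS

Let $T=\nabla\Psi^*$ be a Fenchel-Young layer, with gap $B_\Psi(z,x)=\Psi^*(z)+\Psi(x)-\langle z,x\rangle$ (Blondel et al., 2020). The lifted update for a linearized downstream cost $\langle v,x\rangle$ is

$$\arg\min_x\ B_\Psi(z,x)+\alpha\langle v,x\rangle=T(z-\alpha v).$$

The Jacobian is symmetric, so at points of differentiability

$$\frac{T(z)-T(z-\alpha v)}{\alpha}\ \xrightarrow[\alpha\to0]{}\ \nabla T(z)v=\nabla T(z)^\top v. \tag{1}$$

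This device appears in Domke (2010), in equilibrium propagation (Scellier & Bengio, 2017), in differentiation through solvers (Vlastelica et al., 2020; Paulus et al., 2024) and in lifted training (Wang & Benning, 2023). Optical implementations of backpropagation use the analogous reciprocity of the medium (Hughes et al., 2018). The limit (1) is not uniform over Lipschitz modules, and in a nonsmooth chain it may be taken at a kink with positive probability. It therefore does not by itself give a complexity bound.

Without structure, zeroth-order methods pay a factor of the dimension (Duchi et al., 2015; Kornowski & Shamir, 2024; Xia & Yuan, 2026). The difficulty of recovering a generic transpose from forward products is well known in numerical linear algebra (see Boullé et al., 2024), as is the benefit of a known sparsity pattern (Curtis et al., 1974). Reehorst & Schniter (2019) show that Jacobian symmetry is needed for one particular construction, regularization by denoising. We know of no earlier result that derives gradient structure from the existence of an arbitrary efficient algorithm.

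Our algebraic argument studies the rank-one matrices in a linear space, as in the wave cone of Tartar (1979). The closest classification is that of Atkinson (1983), which concerns matrix spaces of nearly extremal dimension. Our hypothesis is different and comes from the query model.

## 3 RIGIDITY OF MODULE CLASSES WITH CHEAP ADJOINTS

Prior knowledge about a black box is a set of maps to which it belongs.

**Definition 1 (Module class).** A *module class* is a nonempty convex set $\mathcal C$ of $C^1$ maps $\mathbb R^d\to\mathbb R^d$ that contains the linear map $\nabla T(z)$ for every $T\in\mathcal C$ and every $z$. A *local modification* is a compactly supported difference of two members. The class is *flexible* if it has a nonzero local modification.

Any convex constraint on the Jacobian defines a module class. Examples are the monotone, firmly nonexpansive, order-preserving, divergence-free and causal maps, all of which are flexible.

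Let $\mathcal K$ be the convex set of linear members, and let $S=\operatorname{span}(\mathcal K-\mathcal K)$. Fix $J_0\in\mathcal K$ and $r>0$ such that

$$J_0+A\in\mathcal K\qquad\text{for all }A\in S\text{ with }\|A\|_F\le r. \tag{2}$$

Any relative interior point will do. For the nonexpansive maps with Jacobians in a given linear space, one can take $r=1$.

An algorithm knows $\mathcal C$ and receives exact values of $T$. It may be adaptive and randomized, with unlimited computation. Calls are counted in the worst case.

**Theorem 1 (Dichotomy).** *Every module class satisfies at least one of the following.*

*(i) There is a matrix $M$ with $M\,\mathrm{Sym}\subset S$ such that every local modification has the form $M\nabla\Psi$ with $\Psi\in C^1(\mathbb R^d)$.*

*(ii) There is a unit vector $v$ with the following property. For*
$$f(\theta)=\langle v,T(\theta)\rangle+\tfrac12|\theta|^2,$$
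*every algorithm that returns $\hat\theta$ with $\mathbb E|\nabla f(\hat\theta)|\le r/6$ for all linear $T\in\mathcal C$ makes at least $(d-3)/18$ calls.*

Backpropagation solves the problem in (ii) exactly in one step. The lower bound holds at a fixed accuracy and is within a constant factor of reading the whole Jacobian.

**Remark 1.** A Lipschitz gradient map becomes a Fenchel-Young layer once a multiple of the identity is added. The matrix $M$ cannot be omitted, since it accounts for preconditioned gradients and for Hamiltonian vector fields. A singular $M$ accounts for partial gradients, whose remaining inputs act as parameters.

Theorem 1 describes the local modifications. We next describe the whole class.

**Definition 2 (Overhead and defect).** The *overhead* $k(\mathcal C)$ is the least $k$ such that, for all $z,v$, some sequence of $k$-call algorithms has outputs converging in probability to $\nabla T(z)^\top v$ for each $T\in\mathcal C$. The *defect* is

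$$\operatorname{def}(\mathcal C)=\min_M\big[\dim\ker M+\dim S-\dim(S\cap M\,\mathrm{Sym})\big].$$

The defect vanishes exactly when, for one invertible $M$, all members have the form $z\mapsto J_0z+M\nabla\Psi(z)$.

**Theorem 2 (Classification).** *Every flexible module class satisfies*

$$\tfrac19\operatorname{def}(\mathcal C)^{1/4}\ \le\ k(\mathcal C)\ \le\ 2\operatorname{def}(\mathcal C)+2.$$

Hence a sequence of flexible classes has dimension-free overhead if and only if its Jacobians are those of gradient maps, up to fixed linear transformations and boundedly many extra dimensions. Flexibility cannot be dropped (Proposition 4).

Both theorems rest on one algebraic fact. Call a subspace of $S$ *thin* if the ranges of its elements lie in a common three-dimensional space. Let $\tau(S)$ be the largest dimension of a thin subspace. A call reveals only three numbers about an element of a thin subspace, so a large one is expensive. For $\xi\in\mathbb R^d$, put

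$$E(\xi)=\{a\in\mathbb R^d:\ a\xi^\top\in S\}.$$

**Proposition 1 (Rank-one rigidity).** *If $\tau(S)\le d-4$, there is a matrix $M$ such that $E(\xi)=\mathbb R\,M\xi$ for almost every $\xi$. Moreover $M\,\mathrm{Sym}\subset S$, and either $M=0$ or $\dim\ker M\le\tau(S)$.*

The Jacobian of a neuron with input weights $\xi$ and output weights $a$ is a multiple of $a\xi^\top$. The proposition thus says that cheap adjoints force linearly tied weights. The Fourier transform then decomposes any local modification into such neurons.

## 4 PROPOSED DERIVATIVE-FREE ALGORITHMIC SOLUTION

We now consider a model that alternates known differentiable maps $g_l$ with black boxes $T_l:\mathbb R^d\to\mathbb R^d$:

$$z_l=g_l(\theta,x_l),\quad x_{l+1}=T_l(z_l)\quad(1\le l\le L),\qquad f(\theta)=\mathbb E\,g_{L+1}(\theta,x_{L+1}).$$

Here $\theta\in\mathbb R^p$, and the scalar map $g_{L+1}$ contains the loss and any regularizer. The expectation is finite and is taken over a data sample, on which $x_1$ and the $g_l$ may depend.

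**Assumption 1.** Each $g_l$ is $C^1$ with $\|\partial_xg_l\|\le1$, and $\sum_{l=1}^{L+1}|\partial_\theta g_l(\theta,x_l)w|\le G|w|$ for all arguments. Each $T_l$ is 1-Lipschitz, with $\|\nabla T_l-\nabla T_l^\top\|\le\kappa$ almost everywhere. A call returns $T_l(z)$ with an error of norm at most $\eta$, which may depend on the past.

Other Lipschitz constants are absorbed by rescaling the hidden variables. They then enter $G$, as they do for backpropagation. The case $\kappa=0$ includes every proximity operator, hence ReLU, projections onto convex sets, total-variation denoisers and implicit steps of convex gradient flows.

### 4.1 A NOISY LIFTED SWEEP

Draw a data sample and independent standard Gaussian vectors $\nu_l,\nu_l'$. The forward pass is

$$z_l=g_l(\theta,x_l)+\rho\nu_l,\qquad x_{l+1}=T_l(z_l)+\rho\nu_l'. \tag{3}$$

Set $u_{L+1}=1$. For $l=L,\dots,1$, compute

$$q_{l+1}=\partial_xg_{l+1}(\theta,x_{l+1})^\top u_{l+1},\qquad u_l=\frac{T_l(z_l)-T_l(z_l-\alpha q_{l+1})}{\alpha}, \tag{4}$$

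and return $\hat g(\theta)=\sum_{l=1}^{L+1}\partial_\theta g_l(\theta,x_l)^\top u_l$. Each module is called twice. For affine $g_l$, the second call is the warm-started activation update of LIFTY, up to its scalar coefficient.

The noise makes the hidden variables free, as in lifting. We can then move $z_l$ while holding the upstream and downstream variables fixed, and this replaces differentiability in (1). Let $s$ be uniform in the unit ball of $\mathbb R^p$, and put $F(\theta)=\mathbb Ef(\theta+\delta s)$.

**Proposition 2 (Bias of the sweep).** *Under Assumption 1, if $0<\alpha\le\rho$, then $|\hat g|\le G(1+2L\eta/\alpha)$ and*

$$\big|\mathbb E\,\hat g(\theta+\delta s)-\nabla F(\theta)\big|\ \le\ GL\Big(\kappa+\frac{\alpha\sqrt d}{\rho}+\frac{3\eta}{\alpha}\Big)+\frac{2Lp\rho\sqrt d}{\delta}.$$

### 4.2 UPDATING THE WEIGHTS

We feed the sweep to the online-to-nonconvex conversion of Cutkosky et al. (2023).

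**Algorithm 1.** Given $\theta_0$, $\delta$, $N$ and $K$, set $\theta=\theta_0$ and $\gamma=\delta/(2GK^{3/2})$.

1. For each of $N$ epochs, record the current $\theta$, set $\Delta=0$, and repeat steps 2 to 4 a total of $K$ times.
2. Draw $w$ uniformly on the segment $[\theta,\theta+\Delta]$, and $s$ uniformly in the unit ball.
3. Compute $\hat g=\hat g(w+\delta s)$ by (3) and (4), with a fresh sample.
4. Set $\theta\leftarrow\theta+\Delta$. Then replace $\Delta$ by the projection of $\Delta-\gamma\hat g$ onto the ball of radius $\delta/K$.
5. Return one recorded point $\hat\theta$, chosen uniformly.

## 5 CONVERGENCE GUARANTEES

**Theorem 3 (Dimension-free training).** *Suppose Assumption 1 holds, $f(\theta_0)-\inf f\le B$, $\delta>0$ and $0<\varepsilon\le G$. Set*

$$\rho=\frac{\varepsilon\delta}{40Lp\sqrt d},\quad \alpha=\frac{\varepsilon\rho}{20GL\sqrt d},\quad K=\Big\lceil\frac{100G^2}{\varepsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{4(B+G\delta)}{\delta\varepsilon}\Big\rceil .$$

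*If $\eta\le\varepsilon\alpha/(60GL)$, then Algorithm 1 satisfies*

$$\mathbb E\,\operatorname{dist}\big(0,\partial_{2\delta}f(\hat\theta)\big)\le\varepsilon+2GL\kappa,$$

*and calls each module $2NK=O\big((B+G\delta)G^2\delta^{-1}\varepsilon^{-3}\big)$ times.*

The guarantee concerns the original noiseless objective. For $\kappa=0$, the rate is the one that Cutkosky et al. (2023) obtain from true stochastic gradients and prove optimal in that model. The dimensions enter only through the numerical precision, and polynomially. A linearly convergent inner solver therefore pays only a logarithmic factor.

The term $2GL\kappa$ cannot be removed by a better algorithm.

**Proposition 3 (Sharpness of the floor).** *Let $0<L\kappa\le1/2$. There is a family of problems satisfying Assumption 1 with $G=2$, $B=1/2$, $\eta=0$ and firmly nonexpansive modules, with the following property. Every algorithm making at most $(d-1)/2$ calls has, on some member,*
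$$\mathbb E\,\operatorname{dist}\big(0,\partial_{2\delta}f(\hat\theta)\big)\ge L\kappa/4-2\delta .$$

In one dimension every continuous monotone map is a gradient. Proposition 3 shows that, of these two properties of scalar activations, the gradient property is the one a multidimensional module must retain.

## 6 CONCLUSION

Derivative-free lifted training extends to chains of Lipschitz gradient maps at the rate of backpropagation. Among flexible module classes, it extends no further, apart from linear transformations and a bounded defect.

Our classification does not cover nonconvex classes such as the symplectic maps, modules with more outputs than inputs, or discontinuous solvers. The gap between the two exponents in Theorem 2 also remains open.

## A MATHEMATICAL FACTS AND REMINDERS

**Fact 1** (Flaxman et al., 2005; Lin et al., 2022). Let $h$ be Lipschitz on $\mathbb R^p$, and put $H(\theta)=\mathbb Eh(\theta+\delta s)$. Then $H$ is $C^1$ and $\nabla H(\theta)\in\partial_\delta h(\theta)$. Also $\nabla H(\theta)=(p/\delta)\mathbb E[h(\theta+\delta s')s']$ with $s'$ uniform on the unit sphere, so $|\nabla H|\le(p/\delta)\sup|h|$.

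**Fact 2** (Zinkevich, 2003). Run projected online gradient descent on the ball of radius $R$, from $\Delta_1=0$, with vectors $|\hat g_t|\le G'$ and step $R/(G'\sqrt K)$. Then
$$\sum_{t\le K}\langle\hat g_t,\Delta_t\rangle\le RG'\sqrt K-R\Big|\sum_{t\le K}\hat g_t\Big|.$$

The next lemma is standard. It extends to randomized procedures by conditioning on their seed.

**Lemma 1 (Adaptive measurements).** *Let $A$ be uniform on the sphere of radius $r$ in a Euclidean space of dimension $t$. A procedure observes the coordinates of $A$ along $m<t$ adaptively chosen orthonormal directions. Let $A_\perp$ be the unobserved component. Then $\mathbb E|A_\perp|\ge r(1-m/t)$. For every linear map $\Lambda$ and every estimate $y$ computed from the observations, $\mathbb E|y-\Lambda A|\ge\mathbb E|\Lambda A_\perp|$.*

*Proof.* By induction, given $i$ observations, the remaining component is uniform on a sphere of the orthogonal complement. The next observation removes on average a fraction $1/(t-i)$ of its squared norm. Hence $\mathbb E|A_\perp|^2=r^2(1-m/t)$, and $|A_\perp|\le r$ gives the first claim. The second follows from the conditional symmetry of $A_\perp$ and the inequality $|a-b|+|a+b|\ge2|b|$. □

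Arbitrary linear measurements reduce to orthonormal ones by Gram-Schmidt. Revealing extra measurements can only help the procedure.

## B ADDITIONAL DISCUSSIONS

**Remark 2 (Access to each module is needed).** Let $e,u$ be orthonormal, with $u$ unknown, and put $V=I-eu^\top$. Then

$$J=I+ee^\top+eu^\top=\big(V(I+ee^\top)V^\top\big)\,(VV^\top)^{-1}$$

is a product of two well-conditioned positive definite matrices. A call to $J$ reveals only $\langle u,z\rangle$, while $J^\top e=2e+u$. By Lemma 1, two Fenchel-Young layers sealed in one box already require $\Omega(d)$ calls.

Banded Jacobians give inflexible classes with small overhead (Curtis et al., 1974). Such classes can also be very large, so flexibility cannot be replaced by a bound on $\dim S$. The construction below borrows the interpolation device of Alman & Williams (2017).

**Proposition 4.** *For $d=2^m\to\infty$, there are spaces of linear maps of dimension $(1-o(1))d^2$ with overhead $d^{o(1)}$.*

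*Proof.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $Z=\operatorname{diag}(1,-1)$ and $Y=XZ$. The $m$-fold tensor products of $I,X,Z,Y$ form a basis of $\mathbb R^{d\times d}$. Transposition multiplies a basis element with $j$ factors $Y$ by $(-1)^j$. The operator

$$\mathcal N(A)=\tfrac14\sum_{i=1}^m\big(A-X_iAX_i-Z_iAZ_i+Y_iAY_i^\top\big),$$

where $i$ indicates the tensor slot, multiplies that element by $j$.

Let $S$ be spanned by the elements with $|j-m/4|\le m^{2/3}$. By Chebyshev's inequality, these are a fraction $1-o(1)$ of the basis. Interpolate $(-1)^j$ on this window by a polynomial $\chi$ of degree at most $2m^{2/3}$. On $S$ we have $A^\top=\chi(\mathcal N)(A)$. This is a fixed combination of at most $(3m+1)^{2m^{2/3}}=d^{o(1)}$ matrices $QAQ^\top$, and each product $QAQ^\top v$ costs one call. □

## C PROOFS

### C.1 RANK-ONE RIGIDITY

*Proof of Proposition 1.* Let $(B_i)$ be a basis of $S^\perp$. Then $E(\xi)$ is the kernel of the matrix with rows $(B_i\xi)^\top$, which is linear in $\xi$. Let $\Omega$ be the set where this matrix has maximal rank. It is open, has full measure and is invariant under nonzero scaling. The dimension of $E(\xi)$ is constant on $\Omega$.

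Call a homogeneous polynomial map $a$ a *section* if $a(\xi)\in E(\xi)$ for all $\xi$. Any $a_0\in E(\xi_0)$ with $\xi_0\in\Omega$ is the value at $\xi_0$ of a section. To see this, apply Cramer's rule to a maximal minor that is nonzero at $\xi_0$, and clear the denominator. Differentiating $a(\xi)\xi^\top\in S$ gives

$$(\nabla a(\xi)n)\,\xi^\top+a(\xi)\,n^\top\in S\qquad\text{for all }n\in\mathbb R^d. \tag{5}$$

**Step 1: if $\xi_1,\xi_2,\xi_3\in\Omega$ sum to zero, then any vectors $a_j\in E(\xi_j)$ are linearly dependent.**

Extend each $a_j$ to a section, and let $D_j$ be its Jacobian at $\xi_j$. The system

$$D_1n_1=D_2n_2=D_3n_3$$

has $3d$ unknowns and $2d$ equations, so its solutions form a space of dimension at least $d$. Add the three instances of (5). The first terms cancel because $\sum_j\xi_j=0$, which leaves $\sum_ja_jn_j^\top\in S$. If the $a_j$ were independent, this matrix would determine $(n_1,n_2,n_3)$. We would then have a thin subspace of dimension at least $d$, contrary to the hypothesis.

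**Step 2: $\dim E(\xi)\le1$ on $\Omega$.**

Suppose the dimension is at least two. Fix $\xi_1\in\Omega$ and a nonzero $a_1\in E(\xi_1)$. For almost every $\xi_3$, both $\xi_3$ and $\xi_2=-\xi_1-\xi_3$ lie in $\Omega$. Choose $a_2\in E(\xi_2)$ independent of $a_1$. Step 1 gives $E(\xi_3)\subset\operatorname{span}(a_1,a_2)$, and the dimensions force equality. Thus $a_1\xi_3^\top\in S$ for almost every $\xi_3$, and hence for all $\xi_3$. This is again a thin subspace of dimension $d$.

If the dimension is zero, take $M=0$. From now on it is one.

**Step 3: a factorization at each point.**

Take a nonzero section $a$, and divide it by the greatest common divisor of its entries. The result is still a section, of some degree $e$. Fix $\xi_0\in\Omega$ with $a_0=a(\xi_0)\ne0$. Put $D=\nabla a(\xi_0)$, and let $\pi$ be the orthogonal projector onto $a_0^\perp$.

If $\pi Dn=0$, write $Dn=\lambda(n)a_0$. Then (5) gives $a_0(n+\lambda(n)\xi_0)^\top\in S$. These matrices form a thin subspace of dimension at least $\dim\ker(\pi D)-1$. Since $\tau(S)\le d-4$,

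$$\operatorname{rank}(\pi D)\ge3. \tag{6}$$

For $\xi\in\Omega$ and small $t\ne0$, apply Step 1 to $\xi_0$, $t\xi$ and $-\xi_0-t\xi$. Since $E$ is invariant under scaling, the vectors $a_0$, $a(\xi)$ and $a(\xi_0+t\xi)$ are dependent. So are $\pi a(\xi)$ and $\pi a(\xi_0+t\xi)/t$. Letting $t\to0$ shows that $\pi a(\xi)$ and $\pi D\xi$ are dependent. For all $w,w'\perp a_0$, we obtain the polynomial identity

$$\langle w,a(\xi)\rangle\langle w',D\xi\rangle=\langle w',a(\xi)\rangle\langle w,D\xi\rangle .$$

By (6), we may choose $w,w'$ so that the two linear forms are independent. Unique factorization then gives $\langle w,a(\xi)\rangle=h(\xi)\langle w,D\xi\rangle$ for a polynomial $h$. Substituting this into the identity and letting $w'$ vary yields

$$\pi a(\xi)=h(\xi)\,\pi D\xi. \tag{7}$$

If $h$ were zero, then $\pi a$ and its Jacobian $\pi D$ would vanish. Thus $h$ is nonzero, of degree $e-1$.

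**Step 4: the section is linear.**

Choose $\xi_1\in\Omega$ with $a_1=a(\xi_1)$ independent of $a_0$, which (7) allows. Step 3 at $\xi_1$ gives a polynomial $h_1$ of degree $e-1$ that divides $\langle w,a\rangle$ for every $w\perp a_1$.

The vectors orthogonal to both $a_0$ and $a_1$ form a hyperplane of $a_0^\perp$. By (6), two of them give independent linear forms $\ell=\langle w,D\,\cdot\rangle$ and $\ell'=\langle w',D\,\cdot\rangle$. The polynomial $h_1$ divides $h\ell$ and $h\ell'$, so it divides $h$. The degrees agree, so $h$ and $h_1$ are proportional.

It follows that $h$ divides $\langle w,a\rangle$ for all $w\in a_0^\perp+a_1^\perp=\mathbb R^d$. The entries of $a$ are coprime, so $h$ is constant and $e=1$.

Write $a(\xi)=M\xi$. Then $E(\xi)=\mathbb R\,M\xi$ almost everywhere. The matrices $M\xi\xi^\top\in S$ span $M\,\mathrm{Sym}$. Finally, fix $\xi$ with $M\xi\ne0$. For $n\in\ker M$, we have $(M\xi)n^\top=M(\xi n^\top+n\xi^\top)\in S$. Hence $\dim\ker M\le\tau(S)$. □

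### C.2 THE DICHOTOMY

**Lemma 2.** *Take a thin subspace of dimension $\tau\ge1$, with ranges in the span of orthonormal vectors $v_1,v_2,v_3$. Draw $A$ uniformly from its Frobenius sphere of radius $r$, and put $J=J_0+A$. If each $y_i$ is computed with at most $k$ calls to $J$, then*
$$\sum_{i=1}^3\mathbb E|y_i-J^\top v_i|\ge r(1-9k/\tau).$$

*Proof.* We may assume $9k<\tau$. A call at $z$ is determined by the three numbers $\langle v_i,Az\rangle$, so the three algorithms together make at most $9k$ measurements. The estimate $\hat A=\sum_iv_i(y_i-J_0^\top v_i)^\top$ satisfies $\|\hat A-A\|_F\le\sum_i|y_i-J^\top v_i|$. Apply Lemma 1. □

*Proof of Theorem 1.* Suppose first that $\tau(S)\ge d-3$. By (2), the maps of Lemma 2 belong to $\mathcal C$. For them $\nabla f(\hat\theta)=\hat\theta+J^\top v$, so $-\hat\theta$ estimates $J^\top v$. If (ii) failed for each of $v_1,v_2,v_3$, the three errors would sum to at most $r/2$ with $9k/\tau<1/2$. This contradicts Lemma 2.

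Otherwise, take $M$ from Proposition 1, and let $\phi$ be a local modification. Its Jacobian takes values in $S$, so its Fourier transform satisfies

$$\widehat{\nabla\phi}(\xi)=i\,\hat\phi(\xi)\,\xi^\top\in S+iS .$$

The real and imaginary parts of $\hat\phi(\xi)$ therefore lie in $E(\xi)$. For almost every $\xi$, it follows that $\widehat{\nabla\phi}(\xi)$ is a complex multiple of $M\xi\xi^\top$. By injectivity of the Fourier transform, $\nabla\phi(z)\in M\,\mathrm{Sym}$ for every $z$.

Write $M=RP$, where $R$ is invertible and $P$ is the orthogonal projector onto $(\ker M)^\perp$. Put $P_0=I-P$. Then

$$P\,\mathrm{Sym}=\{A:\ P_0A=0\text{ and }PAP\text{ is symmetric}\}. \tag{8}$$

The map $\psi=R^{-1}\phi$ has its Jacobian in this space. Thus $P_0\psi$ is constant, and it is zero by compact support. On each translate of the range of $P$, the field $\psi$ has a symmetric Jacobian. The Poincaré lemma gives $\psi=P\nabla\Psi$ for

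$$\Psi(z)=\int_0^1\langle\psi(P_0z+tPz),Pz\rangle\,dt .$$

Hence $\phi=M\nabla\Psi$. □

### C.3 THE CLASSIFICATION

Multiplying all members by an invertible matrix changes neither the overhead nor the defect. Whenever a matrix $M$ is fixed, we may therefore assume $M=P$ as in (8). Let $X_1$ and $X_0$ be the range and kernel of $P$, and put $c=\dim X_0$.

*Proof of the upper bound in Theorem 2.* Take $M$ attaining the defect, and put $n=\dim S-\dim(S\cap P\,\mathrm{Sym})$. Write $\nabla T(z)=J_0+A$ with $A\in S$. By (8), the space $P\,\mathrm{Sym}$ is the common kernel of the functionals

$$\langle w,Aw'\rangle-\langle w',Aw\rangle\quad(w,w'\in X_1),\qquad \langle w,Aw'\rangle\quad(w\in X_0,\ w'\in\mathbb R^d). \tag{9}$$

Some $n$ of them determine $A$ modulo $P\,\mathrm{Sym}$, and each needs at most two products with $A$. After subtracting a known matrix, we may assume $A\in P\,\mathrm{Sym}$. Then

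$$A^\top v=APv+(AP_0)^\top v,$$

which needs $c+1$ further products. So the adjoint is an affine function of at most $2n+c+1$ directional derivatives. Finite differences with a shared base point converge to these, using $2n+c+2$ calls. □

*Proof of the lower bound.* Put $k=k(\mathcal C)$. Flexibility gives $S\ne0$, so $k\ge1$. Consider any distribution of $A$ on the ball in (2). Projecting the outputs onto a ball containing all possible answers and using dominated convergence, we can make the average error of $k$-call algorithms arbitrarily small. Lemma 2 then gives $\tau(S)\le9k$.

If $\tau(S)\ge d-3$, then $d\le12k$. The choice $M=0$ gives $\operatorname{def}(\mathcal C)\le d+d^2\le(9k)^4$.

Otherwise, take $M$ from Proposition 1. It is nonzero, by flexibility and the proof of Theorem 1. Thus $P\,\mathrm{Sym}\subset S$ and $c\le9k$. Define

$$\omega_A(v)=PA^\top v-PAPv,\qquad b=c(k+1+c)+\binom{k+1}2\le100k^2 .$$

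Note that $\omega_A=0$ for $A\in P\,\mathrm{Sym}$.

**Step 1: for each $v$, the space $\{\omega_A(v):A\in S\}$ has dimension at most $b$.**

Suppose not. Then there are a subspace $S'\subset S$ of dimension $b+1$ and a constant $c_0>0$ such that $|\omega_A(v)|\ge c_0\|A\|_F$ on $S'$.

Given any $k$ query points, let $Q$ project onto the span of their images under $P$ together with $Pv$. Its rank is at most $k+1$. The conditions

$$P_0A(Q+P_0)=0,\qquad QAQ\text{ is symmetric}$$

amount to at most $b$ linear equations. Some nonzero $A\in S'$ therefore satisfies them. Put

$$A'=PAQ+QA^\top P-QAQ+PAP_0,\qquad H=A-A'.$$

By (8), $A'\in P\,\mathrm{Sym}$, so $H\in S$. Direct multiplication gives $HQ=HP_0=0$. Hence $H$ vanishes on all the query points and on $Pv$. Consequently $PH^\top v=\omega_H(v)=\omega_A(v)\ne0$. Since $\|H\|_F\le5\|A\|_F$,

$$|H^\top v|\ge(c_0/5)\|H\|_F .$$

Now draw the unknown matrix uniformly from the sphere of radius $r$ in $S$, and run any $k$-call algorithm. All its measurements are orthogonal to the matrix $H$ associated with its queries. Reveal further coordinates until only the one along $H$ is unobserved. By Lemma 1, the average error is at least $rc_0/(5\dim S)$. This bound does not depend on the algorithm, a contradiction.

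**Step 2: counting the functionals (9) on $S$.**

For $w\in X_0$ and $w'\in X_1$, we have $\langle w,Aw'\rangle=\langle\omega_A(w),w'\rangle$. By Step 1, these functionals span at most $cb$ dimensions. Those with $w,w'\in X_0$ span at most $c^2$.

The remaining functionals are the values of the alternating bilinear map

$$\Gamma:X_1\times X_1\to S^*,\qquad \Gamma(w,w')(A)=\langle\omega_A(w),w'\rangle .$$

Each $\Gamma(w,\cdot)$ has rank at most $b$. Following Flanders (1962), choose $w_0$ for which this rank $b_0$ is maximal, and let $Z$ and $Y$ be the kernel and image. For $w'\in Z$ and any $w$, we must have $\Gamma(w,w')\in Y$. Otherwise $\Gamma(w_0+tw,\cdot)$ would have larger rank for small $t\ne0$. Modulo $Y$, the map $\Gamma$ thus descends to an alternating map on $X_1/Z$, which has dimension $b_0$. So the values of $\Gamma$ span at most $b_0+\binom{b_0}2\le b(b+1)/2$ dimensions.

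Altogether,

$$\operatorname{def}(\mathcal C)\le c+c^2+cb+\tfrac12b(b+1)\le6040k^4\le(9k)^4. \qquad\square$$

### C.4 BIAS OF THE SWEEP

*Proof of Proposition 2.* **Step 1: exact calls and $C^1$ modules.** The Lipschitz bounds give $|q_l|,|u_l|\le1$, hence $|\hat g|\le G$. Let $f_\rho$ be the expected loss under (3).

Fix a unit vector $w\in\mathbb R^p$, and let dots denote derivatives along $w$ with the sample and noise held fixed. Writing $z_{L+1}$ for the loss, we have

$$\dot x_1=0,\qquad \dot z_l=\partial_\theta g_l\,w+\partial_xg_l\,\dot x_l,\qquad \dot x_{l+1}=\nabla T_l(z_l)\dot z_l .$$

Thus $|\dot z_l|\le G$ and $\mathbb E\dot z_{L+1}=\langle\nabla f_\rho(\theta),w\rangle$. Pairing the middle identity with $u_l$ and summing over $l$ gives

$$\dot z_{L+1}-\langle\hat g,w\rangle=\sum_{l=1}^L\Big[\langle q_{l+1},\nabla T_l(z_l)\dot z_l\rangle-\langle u_l,\dot z_l\rangle\Big]. \tag{10}$$

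Fix $l$, and put $h(z)=\langle q_{l+1},\nabla T_l(z)\dot z_l\rangle$, so that $|h|\le G$. Since $u_l=\int_0^1\nabla T_l(z_l-t\alpha q_{l+1})q_{l+1}\,dt$, the $l$th bracket differs by at most $\kappa G$ from

$$\int_0^1\big[h(z_l)-h(z_l-t\alpha q_{l+1})\big]dt. \tag{11}$$

Condition on the sample, and let $\pi$ be the joint density of $(z_1,x_2,\dots,z_L,x_{L+1})$. In these coordinates, $\dot z_l$ depends only on the variables before $z_l$, and $q_{l+1}$ only on those after it. Both are therefore constant when we integrate over $z_l$. For any shift $a$ that does not depend on $z_l$,

$$\Big|\int[h(z_l)-h(z_l-a)]\,\pi\,dz_l\Big|\le G\int|\pi(z_l)-\pi(z_l+a)|\,dz_l\le G|a|\int|\nabla_{z_l}\pi|\,dz_l .$$

Moreover $\nabla_{z_l}\log\pi=(-\nu_l+\nabla T_l(z_l)^\top\nu_l')/\rho$, whose expected norm is at most $2\sqrt d/\rho$. Integrating over the other variables and over $t$ bounds the expectation of (11) by $G\alpha\sqrt d/\rho$ in absolute value. By (10),

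$$|\mathbb E\hat g(\theta)-\nabla f_\rho(\theta)|\le GL(\kappa+\alpha\sqrt d/\rho).$$

There are $2L$ noise terms, so $|f_\rho-f|\le2L\rho\sqrt d$. Average over $\theta+\delta s$, and apply Fact 1 to $f_\rho-f$. This gives the stated bound with $\eta=0$.

**Step 2: nonsmooth modules.** Mollification preserves the Lipschitz and asymmetry bounds and converges uniformly to each $T_l$. For fixed sample and noise, $\hat g$ then converges, because the $g_l$ are $C^1$. Its expectation converges by boundedness. The objectives converge uniformly, so $\nabla F$ converges by Fact 1. The bound passes to the limit.

**Step 3: inexact calls.** Along a given forward trajectory, the secant in (4) is 1-Lipschitz in $q_{l+1}$. The error in $u_l$ thus grows by at most $2\eta/\alpha$ per layer, and $\hat g$ changes by at most $2GL\eta/\alpha$. This proves the norm bound.

A forward error shifts the Gaussian law of $x_{l+1}$ by at most $\eta$, which costs at most $\eta/(2\rho)$ in total variation. The law of the whole trajectory therefore changes by at most $L\eta/(2\rho)$. The exact sweep is bounded by $G$, so its mean changes by at most $GL\eta/\rho\le GL\eta/\alpha$. Adding the two errors completes the proof. □

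### C.5 CONVERGENCE AND SHARPNESS

*Proof of Theorem 3.* The argument is that of Cutkosky et al. (2023), with a bias term. With the stated parameters, Proposition 2 gives $|\hat g|\le2G$ and a conditional bias of at most $\beta=GL\kappa+3\varepsilon/20$.

Consider one epoch, running from $\theta^-$ to $\theta^+$, with steps $\Delta_t$, points $w_t$ and estimates $\hat g_t$. Put $R=\delta/K$. Since $w_t$ is uniform on the $t$th segment,

$$\mathbb E[F(\theta^+)-F(\theta^-)]=\mathbb E\sum_t\langle\nabla F(w_t),\Delta_t\rangle\le\mathbb E\sum_t\langle\hat g_t,\Delta_t\rangle+KR\beta .$$

Orthogonality of martingale differences gives $\mathbb E|\sum_t(\hat g_t-\nabla F(w_t))|\le2G\sqrt K+K\beta$. Combining both bounds with Fact 2 and dividing by $\delta=KR$ yields

$$\mathbb E\Big|\frac1K\sum_t\nabla F(w_t)\Big|\le\frac{\mathbb E[F(\theta^-)-F(\theta^+)]}{\delta}+\frac{4G}{\sqrt K}+2\beta .$$

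Every $w_t$ is within $\delta$ of $\theta^-$. By Fact 1, the average on the left belongs to $\partial_{2\delta}f(\theta^-)$. The function $f$ is $G$-Lipschitz, so $F(\theta_0)-\inf F\le B+G\delta$. Averaging over the epochs bounds the expected distance by

$$\frac{B+G\delta}{N\delta}+\frac{4G}{\sqrt K}+2\beta\le(0.25+0.4+0.3)\,\varepsilon+2GL\kappa. \qquad\square$$

*Proof of Proposition 3.* Fix a unit vector $e$, and draw $u$ uniformly from the unit sphere of $e^\perp$. Let every module be

$$T=(1-\kappa)I+\kappa eu^\top .$$

Then $\|T-T^\top\|=\kappa$. Also $\|2T-I\|\le1$, so $T$ is firmly nonexpansive. Take $g_1=\theta$, $g_l=x_l$ for $2\le l\le L$, and $g_{L+1}=\langle e,x_{L+1}\rangle+h(\theta)$. Here $h$ is the Huber function, with $h(0)=0$ and $\nabla h$ the projection onto the unit ball. Then $G=2$, and

$$f(\theta)=\langle y,\theta\rangle+h(\theta),\qquad y=(1-\kappa)^Le+L\kappa(1-\kappa)^{L-1}u .$$

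Since $|y|\le1$, we have $f(0)-\inf f=|y|^2/2\le1/2$. The coefficient of $u$ is at least $L\kappa/2$, and each call is one linear measurement of $u$. After at most $(d-1)/2$ calls, Lemma 1 applied to the estimate $-\nabla h(\hat\theta)$ of $y$ gives $\mathbb E|\nabla f(\hat\theta)|\ge L\kappa/4$. Finally, $\nabla f$ is 1-Lipschitz, so every element of $\partial_{2\delta}f(\hat\theta)$ is within $2\delta$ of $\nabla f(\hat\theta)$. The bound holds on average over $u$, hence for some $u$. □
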